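# How many suppliers does a Brownian inventory system need? Concave ordering costs and unequal lead times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a continuous-review inventory system with Brownian demand under the long-run average cost criterion. Each of finitely many suppliers has its own concave ordering cost and its own constant lead time. Holding and backlog costs are linear, with rates $h\le p$. When every supplier delivers at once and charges a setup cost plus a unit price, a theorem of Yao, Chao and Wu (2015) implies that one supplier is enough. For unequal lead times we study the worst-case ratio between the best cost attainable with $k$ suppliers and the optimal cost. This ratio is infinite for $k=1$. For each fixed $k\ge2$ it has exact order $(\log\beta/\log\log\beta)^{1/(2k-2)}$ as $\beta=p/h\to\infty$, with leading constant 1 when $k=2$. The number of suppliers needed to stay within a fixed, sufficiently large factor of the optimum has order $\log\log\beta$.

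These results follow from an explicit formula for the optimal cost. It has a cycle stock term and a safety stock term, and the latter is read off the lower convex hull of the suppliers' lead times and logarithmic prices. The formula holds up to an absolute constant factor for every such system, and it is asymptotically exact when the safety stock term dominates. A standing order combined with a cascade of $(s,S)$ rules attains both guarantees.

## 1. Introduction

We study a firm that reviews the stock of one item continuously and can replenish it from $n$ suppliers. An order of size $z$ placed with supplier $i$ costs $c_i(z)$ and arrives $L_i\ge0$ time units later. Each $c_i$ is nondecreasing and concave, and may jump at $0$. Two familiar models are special cases.

1. *Concave ordering cost with immediate delivery.* Take $L_i=0$ and $c_i(z)=K_i1_{\{z>0\}}+u_iz$. The firm then faces the piecewise linear concave cost $\min_i c_i$; see Porteus [15] and Fox et al. [4].

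2. *Dual and multiple sourcing.* Take $c_i(z)=u_iz$, with higher prices for shorter lead times, as for sea, rail and air freight; see Fukuda [5] and Allon and Van Mieghem [1].

For the first model with Brownian demand, Yao, Chao and Wu [23] proved that a single $(s,S)$ pair minimizes the long-run average cost. He et al. [7] extended this to more general costs and policies. Under such a policy all orders after the first have the same size, so one supplier is enough however many are available. With unequal lead times, the state includes the whole pipeline of outstanding orders. Optimal policies are then complicated even for linear costs [3], [20].

We ask how much of the single-supplier conclusion survives. Demand is a Brownian motion, and the holding and backlog rates satisfy $h\le p$. Write $\beta=p/h$. We prove the following.

- One supplier can be worse than the optimum by an arbitrarily large factor.
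- Two suitable suppliers are always within a factor that depends on $\beta$ alone.
- No fixed number of suppliers gives a factor independent of $\beta$. For each fixed $k\ge2$, the worst factor has exact order $(\log\beta/\log\log\beta)^{1/(2k-2)}$.

The proofs rest on a formula for the optimal cost. Plot each supplier's lead time against the logarithm of its normalized price, and treat backlogging as one more source with zero lead time. Up to lower-order terms, the safety stock required is the demand volatility times

$$
\sum\sqrt{2\cdot\text{width}\cdot\text{height}},
$$

where the sum runs over the sloping edges of the lower convex hull of these points. We prove a lower bound of this form for all policies and then construct a policy that matches it. We do not identify an exactly optimal policy, and our absolute constants are not optimized.

Brownian inventory models go back to Bather [2]. Moinzadeh and Nahmias [10] studied a heuristic for two suppliers with setup costs and different lead times. The performance guarantees closest to ours concern two suppliers with linear costs. Xin and Goldberg [22] proved that a standing order combined with an order-up-to rule is asymptotically optimal as the slow lead time grows. Moradi et al. [12] proved asymptotic optimality of several policies when the backlog rate and the express premium grow in a fixed ratio. Xin [21] and Tong and Xu [18] obtained asymptotic constant-factor guarantees in continuous review, and the preprint [13] gives a factor $e/(e-1)$ in periodic review. These works do not treat setup costs or the choice of a few suppliers out of many.

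Several of our ingredients are known. Standing orders appear in [16] and [1]. Ordering from each supplier according to the stock due within its lead time is the rule used in [11], [19] and [17]. Part of Lemma 2 adapts the Itô argument and the function $G$ of [23]. Changing the drift of demand is a standard device in large deviations, a theory applied to safety stocks in [14], for example.

Section 2 sets up the model and states the two main theorems. Section 3 proves the lower bound, and Section 4 constructs and analyses the matching policy. Section 5 determines how many suppliers are needed.

## 2. Model and results

Let $B$ be the coordinate process on Wiener space, with natural filtration $(\mathcal F_t)$. Cumulative demand is

$$
D(t)=\mu t+\sigma B(t),\qquad \mu>0,\ \sigma>0 .
$$

An admissible policy $\varphi=(R_1,\dots,R_n)$ specifies the cumulative quantity $R_i(t)$ ordered from each supplier. Each $R_i$ is adapted, nondecreasing, right-continuous and piecewise constant. It has finitely many jumps in bounded intervals, and $R_i(t)=0$ for $t<0$. Starting from level $x$, the inventory is

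$$
Z(t)=x-D(t)+\sum_{i}R_i(t-L_i).
$$

The average cost of $\varphi$ is

$$
C_{\rm avg}(\varphi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\int_0^t\big(hZ(u)^++pZ(u)^-\big)\,du+\sum_i\sum_{0\le u\le t}c_i(\Delta R_i(u))\Big].
$$

Let $V=\inf_\varphi C_{\rm avg}(\varphi)$. For a nonempty set $I$ of suppliers, let $V(I)$ be the infimum over policies that use only $I$. None of our bounds depends on $x$.

**Assumption 1.**

(i) Each $c_i:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $c_i(0)=0$.

(ii) The lead times $L_i\ge0$ are constants.

(iii) $p\ge h>0$.

This assumption is in force throughout. By (i), $c_i$ is subadditive and continuous on $(0,\infty)$, the ratio $c_i(z)/z$ is nonincreasing, and

$$
c_i(z)\ge c_i(y)\,\frac{z\wedge y}{y},\qquad z\ge0,\ y>0. \tag{1}
$$

Put $\beta=p/h$ and $\Lambda=\log\beta$.

Our results involve two stock levels. The *cycle stock* $Q$ is the smallest $q>0$ that satisfies the following three conditions:

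- **(Q1)** $q\ge\sigma^2/\mu$.
- **(Q2)** Some supplier $i$ has $\mu c_i(q)\le hq^2$.
- **(Q3)** Some supplier $i$ has $\sigma^2L_i\le q^2$ and $\sigma^2c_i(q)\le hq^3$.

Condition (Q2) says that mean demand can be bought in lots of size $q$ at a cost rate of at most $hq$. Demand fluctuates by about $q$ in time $q^2/\sigma^2$. Condition (Q3) says that some supplier can respond within that time and at that cost rate. The three conditions hold together exactly when $q\ge Q$.

Next consider a finite subset of $[0,\infty)^2$ with a point on each axis. Its *frontier* is the largest convex nonincreasing function $f$ on $[0,\infty)$ such that $f(L)\le\lambda$ for each point $(L,\lambda)$ of the set. A frontier is continuous, piecewise linear and eventually zero, and its vertices belong to the set. Define

$$
\Gamma(f)=\int_0^\infty\sqrt{-2f'(s)}\,ds .
$$

This is the sum over edges described in the introduction.

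For $q\ge Q$, define the *logarithmic prices*

$$
\lambda_i(q)=\log\max\Big\{1,\frac{\sigma^2c_i(q)}{hq^3}\Big\}.
$$

Let $f_q$ be the frontier of the points $(L_i,\lambda_i(q))$ together with $(0,\Lambda)$, and set $H(q)=\sigma\Gamma(f_q)$. The *safety stock* is $H=H(Q)$.

**Theorem 1.** *Under Assumption 1, the cascade policy $\varphi_Q$ of Section 4 satisfies*

$$
h\max\Big\{\frac Q{11},\ H-4\sqrt{Q(Q+H)}\Big\}\ \le\ V\ \le\ C_{\rm avg}(\varphi_Q)\ \le\ h\Big(H+13\sqrt{Q(Q+H)}\Big).
$$

The ratio of the two outer bounds is a continuous function of $H/Q\in[0,\infty)$ that tends to 1 at infinity. Let $C_0<\infty$ be its supremum, which is an absolute constant. Thus $V$ has the order of $h(Q+H)$, and $\varphi_Q$ is within a factor $C_0$ of optimal. As $H/Q\to\infty$, we have $V\sim hH$ and $\varphi_Q$ is asymptotically optimal. These statements are uniform in $n$ and in all the other data.

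**Remark 1.** If all lead times equal $L$, then $H=\sigma\sqrt{2L\log\beta}$. This is the leading term of the textbook safety stock for normal lead time demand.

The next corollary allows expediting costs to grow at different rates with the backlog cost.

**Corollary 1.** *Fix $\mu,\sigma,h$, the lead times, nonzero costs $\bar c_i$ satisfying Assumption 1(i), and exponents $a_i\ge0$ with $\min_i a_i=0$. Let $p=\beta h$ and $c_i=\beta^{a_i}\bar c_i$. If $\bar f$ is the frontier of the points $(L_i,a_i)$ and $(0,1)$, then*

$$
V=h\sigma\,\Gamma(\bar f)\sqrt{\log\beta}+O\big((\log\beta)^{1/4}\big)\qquad\text{as }\beta\to\infty .
$$

To measure the loss from using only $k$ suppliers, define

$$
\rho_k(\beta)=\sup\ \min_{1\le|I|\le k}\frac{V(I)}{V}.
$$

The supremum is over all systems that satisfy Assumption 1 with $p/h=\beta$, with any finite number of suppliers. For $k\ge2$, let $M_k\ge1$ solve $M_k^{k-1}\log M_k=\log\beta$. For fixed $k$,

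$$
M_k\sim\Big(\frac{(k-1)\log\beta}{\log\log\beta}\Big)^{1/(k-1)}\qquad\text{as }\beta\to\infty .
$$

**Theorem 2.**

(i) *$\rho_1(\beta)=\infty$ for every $\beta\ge1$.*

(ii) *$\rho_k(\beta)\le C_0\sqrt{M_k}$ for all $k\ge2$ and $\beta\ge1$. For each fixed $k\ge2$,*

$$
\frac1{k-1}\le\liminf_{\beta\to\infty}\frac{\rho_k(\beta)}{\sqrt{M_k}}\le\limsup_{\beta\to\infty}\frac{\rho_k(\beta)}{\sqrt{M_k}}\le1 .
$$

*In particular, $\rho_2(\beta)\sim\sqrt{\log\beta/\log\log\beta}$.*

(iii) *Fix $r\ge\max\{C_0^2,e\}$, and let $k_r(\beta)$ be the least $k$ with $\rho_k(\beta)\le r$. Then*

$$
\frac1{8\log(3r)}\le\liminf_{\beta\to\infty}\frac{k_r(\beta)}{\log\log\beta}\le\limsup_{\beta\to\infty}\frac{k_r(\beta)}{\log\log\beta}\le\frac1{\log r}.
$$

For $k\ge3$, part (ii) determines the order of growth, but the leading constant only to within a factor $k-1$.

The proofs use a change of units. Given $q\ge Q$, measure quantity in units of $q$, time in units of $q^2/\sigma^2$, and money in units of $hq^3/\sigma^2$. Then $h=\sigma=q=1$ and $p=\beta$. The logarithmic prices are unchanged, $H(q)$ is divided by $q$, and average costs are divided by $hq$.

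## 3. Lower bound

This section proves the first inequality of Theorem 1. We use units in which $h=\sigma=Q=1$, and write $\lambda_i=\lambda_i(1)$. We begin with a comparison between frontiers.

**Lemma 1.** *Let $f$ and $g$ be frontiers that vanish on $[T,\infty)$, where $T>0$. If $g\le Mf+a$ for constants $M>0$ and $a\ge0$, then*

$$
\Gamma(g)\le\sqrt M\,\Gamma(f)+\sqrt{2aT}.
$$

*Proof.* It suffices to treat $a>0$. On $[0,T)$, using right derivatives, put

$$
u=\sqrt{-2g'},\qquad v=\sqrt{-2Mf'},\qquad \psi=v+\sqrt{2a/T}.
$$

The step function $1/\psi$ is nondecreasing. Hence $1/\psi=\sum_j\alpha_j1_{[t_j,T)}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j\le\sqrt{T/(2a)}$. It follows that

$$
\int_0^T\frac{u^2}\psi=2\sum_j\alpha_jg(t_j)\le2\sum_j\alpha_j\big(Mf(t_j)+a\big)\le\int_0^T\frac{v^2}\psi+\sqrt{2aT}\le\int_0^T\psi .
$$

By the Cauchy–Schwarz inequality, $\int_0^Tu\le\int_0^T\psi$, which is the claim. ∎

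The main lower bound compares two demand paths. The second path has extra demand at rate $v(s)$ at time $s$ before a given date. A policy must hold stock on the first path, or else expedite or backlog on the second. The conditions below ensure that the second path is likely enough for expediting and backlogging to be costly.

**Theorem 3.** *Let $T>0$, and let $v:[0,T]\to[0,\infty)$ be a step function with $y=\int_0^Tv>0$. Put $J(s)=\frac12\int_s^Tv^2$. Suppose that constants $\varepsilon>0$, $a>0$ and $\theta\ge1$ satisfy*

(i) $(1+\varepsilon)J(0)+a\le\log(\theta\beta)$;

(ii) $(1+\varepsilon)J(L_i)+a\le\log\dfrac{\theta\,c_i(y)}{yT}$ *for every $i$ with $L_i<T$.*

*Then $V\ge(1-e^{-\varepsilon a})\,y/\theta$.*

*Proof.* Fix a policy and a date $t\ge T$. For a path $\omega$, define

$$
\tilde\omega(u)=\omega(u)+\int_0^u v(t-u')\,1_{\{t-T<u'\le t\}}\,du' .
$$

For $L_i<T$, let $\xi_i=R_i(t-L_i)-R_i(t-T)$. The paths $\omega$ and $\tilde\omega$ agree up to time $t-T$, and so do all orders placed by then. Therefore

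$$
Z(t,\tilde\omega)\le Z(t,\omega)-y+\sum_{L_i<T}\xi_i(\tilde\omega).
$$

This implies

$$
y\le Z(t,\omega)^++Z(t,\tilde\omega)^-+\sum_{L_i<T}\big(\xi_i(\tilde\omega)\wedge y\big). \tag{2}
$$

Let $\tilde{\mathbb P}$ be the law of $\tilde\omega$. By the Cameron–Martin–Girsanov theorem [8, Section 3.5], its density on $\mathcal F_{t-s}$, for $0\le s\le T$, is

$$
\Psi(s)=\exp\Big(\int_{t-T}^{t-s}v(t-u)\,dB(u)-J(s)\Big).
$$

Under $\tilde{\mathbb P}$ we have $\log\Psi(s)=J(s)+X(s)$. Here $X$ is a continuous martingale as $s$ decreases from $T$, with $X(T)=0$ and quadratic variation $2J(s)$. Let

$$
A=\{\log\Psi(s)\le(1+\varepsilon)J(s)+a\ \text{ for all }s\in[0,T]\}.
$$

Outside $A$, the mean-one martingale $\exp(\varepsilon X-\varepsilon^2J)$ exceeds $e^{\varepsilon a}$ at some time. The maximal inequality gives $\tilde{\mathbb P}(A)\ge1-e^{-\varepsilon a}$.

By (i), $\Psi(0)\le\theta\beta$ on $A$. Hence

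$$
\tilde{\mathbb E}[Z(t)^-;A]\le\mathbb E\big[\Psi(0)Z(t)^-;\ \Psi(0)\le\theta\beta\big]\le\theta\beta\,\mathbb E Z(t)^- .
$$

The variable $\xi_i$ is $\mathcal F_{t-L_i}$-measurable. The same argument with $\Psi(L_i)$, using (ii) and then (1), gives

$$
\tilde{\mathbb E}[\xi_i\wedge y;A]\le\frac{\theta c_i(y)}{yT}\,\mathbb E[\xi_i\wedge y]\le\frac\theta T\,\mathbb E\,c_i(\xi_i).
$$

By subadditivity, $\sum_ic_i(\xi_i)$ is at most the cost $K(t)$ of all orders placed in $(t-T,t]$. Multiplying (2) by $1_A(\tilde\omega)$ and taking expectations, we obtain

$$
(1-e^{-\varepsilon a})\,y\le\theta\,\mathbb E\big[Z(t)^++\beta Z(t)^-+K(t)/T\big].
$$

Each order enters $K(t)$ for a set of dates of length at most $T$. Averaging over $t$ completes the proof. ∎

**Lemma 2.** *$V\ge1/11$.*

*Proof.* Fix $0<q<1$. At least one of (Q1)–(Q3) fails at $q$. We show that $V\ge q/11$, and the result follows on letting $q\uparrow1$.

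Suppose that (Q3) fails. Take $T=q^2$ and $v\equiv1/q$, so that $y=q$ and $J\le1/2$. Every supplier with $L_i<T$ has $c_i(y)>q^3=yT$. Theorem 3 with $\varepsilon=1$, $a=\log2$ and $\theta=2e$ gives $V\ge q/(4e)\ge q/11$.

Now suppose that (Q1) or (Q2) fails. Let $Y$ be exponential with rate $2\mu$, and put $G(z)=\mathbb E[\,|z+Y|\wedge q\,]$. Then $0\le G\le q$ and

$$
\tfrac12G'(z)-\mu G(z)=-\mu\,(|z|\wedge q). \tag{3}
$$

We claim that

$$
\mu c_i(\xi)+\int_z^{z+\xi}G\ge\frac{q\xi}8\qquad\text{for all }i,\ z\in\mathbb R,\ \xi>0. \tag{4}
$$

If (Q1) fails, the density of $Y$ is at most $2/q$. Then $\mathbb P(|z+Y|\le u)\le4u/q$, so $G\ge\int_0^{q/4}(1-4u/q)\,du=q/8$.

If (Q2) fails and $\xi\le q$, then (1) gives $\mu c_i(\xi)\ge q\xi$. If $\xi>q$, the average of $|u|\wedge q$ over any interval of length $\xi$ is at least $q/4$, and so is that of $G$. This proves (4).

Take a policy with finite average cost. There is a sequence of times $t\to\infty$ along which $\mathbb E|Z(t)|$ stays bounded. Along it, the expected quantity delivered by time $t$ is $\mu t+O(1)$. Apply Itô's formula to $F(z)=\int_0^zG$, which satisfies $|F(z)|\le q|z|$. By (3), along the same sequence,

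$$
\mathbb E\sum_{u\le t}\int_{Z(u-)}^{Z(u)}G\le\mu\,\mathbb E\int_0^t|Z(u)|\,du+O(1).
$$

Now sum (4) over all deliveries up to time $t$, taking simultaneous deliveries one at a time. Since $\beta\ge1$, we find that $\mu$ times the expected cost up to $t$ is at least $q\mu t/8-O(1)$. Hence $V\ge q/8$. ∎

For $\kappa>0$, let $f^\kappa$ be the frontier of the lowered points $(L_i,(\lambda_i-\kappa)^+)$ and $(0,(\Lambda-\kappa)^+)$. Put $H^\kappa=\Gamma(f^\kappa)$. Since $f_1-\kappa\le f^\kappa\le f_1$, and $f_1$ vanishes on $[1,\infty)$ by (Q3), Lemma 1 gives

$$
H-\sqrt{2\kappa}\le H^\kappa\le H. \tag{5}
$$

**Lemma 3.** *For $\varepsilon>0$ and $\kappa>\log(1+H)$,*

$$
V\ge\Big(1-e^{-\varepsilon(\kappa-\log(1+H))}\Big)\frac{H^\kappa}{\sqrt{1+\varepsilon}}. \tag{6}
$$

*In particular, $V\ge H-4\sqrt{1+H}$.*

*Proof.* For (6) we may assume that $H^\kappa>0$. Let $T\in(0,1]$ be the first zero of $f^\kappa$, and take $v=\sqrt{-2(f^\kappa)'/(1+\varepsilon)}$. Then $(1+\varepsilon)J=f^\kappa$ on $[0,T]$, and $y=H^\kappa/\sqrt{1+\varepsilon}\le H$.

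Since $f^\kappa>0$ on $[0,T)$, we have $f^\kappa(0)\le\Lambda-\kappa$. For the same reason, every supplier with $L_i<T$ has $f^\kappa(L_i)\le\lambda_i-\kappa$ and $c_i(1)=e^{\lambda_i}$. By (1), such a supplier satisfies

$$
\frac{c_i(y)}{yT}\ge\frac{e^{\lambda_i}}{1+H}.
$$

Theorem 3 therefore applies with $\theta=1$ and $a=\kappa-\log(1+H)$, and gives (6).

Finally, put $w=\sqrt{1+H}$, $\varepsilon=1/w$ and $\kappa=2w^2$. The exponential in (6) is at most $e^{-w}\le1/w$. Using (5),

$$
V\ge\Big(1-\frac1w\Big)\Big(1-\frac1{2w}\Big)H^\kappa\ge H^\kappa-\frac{3H}{2w}\ge H-2w-\frac{3w}2\ge H-4w .\qquad∎
$$

Lemmas 2 and 3 prove the lower bound in Theorem 1.

## 4. Analysis of the cascade policy

We construct a policy for every lot size $q\ge Q$, since Section 5 needs this freedom.

**Theorem 4.** *For every $q\ge Q$, the cascade policy $\varphi_q$ defined below satisfies*

$$
C_{\rm avg}(\varphi_q)\le h\Big(H(q)+13\sqrt{q\,(q+H(q))}\Big).
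$$

In this section we use units in which $h=\sigma=q=1$, and write $H$ and $\lambda_i$ for $H(q)$ and $\lambda_i(q)$. By (Q1)–(Q3), we have $\mu\ge1$, some supplier $b$ has $\mu c_b(1)\le1$, and some supplier has $L_i\le1$ and $\lambda_i=0$. Set

$$
w=\sqrt{1+H},\qquad\varepsilon=1/w,\qquad d=\lceil7w^2\rceil,\qquad a=\log(2d^2).
$$

**Choice of suppliers.** Round the prices upward by putting $\tilde\lambda_i=0$ if $\lambda_i=0$, and $\tilde\lambda_i=(1+\varepsilon)\lceil\lambda_i\rceil+a$ otherwise. Let $\tilde f$ be the frontier of the points $(L_i,\tilde\lambda_i)$ and $(0,\Lambda+1)$.

The function $(\tilde f-a-2)/(1+\varepsilon)$ is convex and nonincreasing, and lies below all the points that define $f_1$. So $\tilde f\le(1+\varepsilon)f_1+a+2$. Since $d\le8w^2$, we have $2(a+2)\le14+4\log w^2\le16w^2$. Lemma 1 gives

$$
\Gamma(\tilde f)\le\sqrt{1+\varepsilon}\,H+4w\le H+\tfrac92w .
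$$

For each vertex of $\tilde f$ that is a supplier's point, select one such supplier. Number the selected suppliers $1,\dots,m$ so that

$$
1\ge L_1>\dots>L_m\ge0,\qquad 0=\tilde\lambda_1<\dots<\tilde\lambda_m .
$$

The integers $\lceil\lambda_j\rceil$ increase strictly with $j$, so $\lceil\lambda_j\rceil\ge j-1$. If $L_m>0$, the remaining vertex is $(0,\Lambda+1)$. In that case we add an index $m+1$ with $L_{m+1}=0$ and $\tilde\lambda_{m+1}=\Lambda+1$. This index represents backlogging and places no orders.

With $v=\sqrt{-2\tilde f'}$, define the reorder points

$$
s_j=L_j+\int_0^{L_j}v(s)\,ds .
$$

They are nonnegative and decrease strictly in $j$. Moreover,

$$
s_1\le1+H+\tfrac92w\le d-1. \tag{7}
$$

We may assume that $x>s_1$. Otherwise, order $s_1+1-x$ at time 0 and act as if this stock were already on hand. This changes the costs only during a bounded initial period.

**The standing order.** Supplier $b$ receives the deterministic cumulative order $\lfloor(\mu-1)(t+L_b)\rfloor+1$ for $t\ge0$. By any time $t\ge L_b$, this order has delivered between $(\mu-1)t$ and $(\mu-1)t+1$. The demand that remains to be met is

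$$
W(t)=t+B(t).
$$

**The $(s,S)$ rules.** Suppliers $1,\dots,m$ meet this demand with orders of size 1, which we call *lots*. The position of supplier $j$ at time $t$ is $x-W(t)$ plus the number of lots already ordered that arrive by time $t+L_j$. Whenever this position falls to $s_j$, one lot is ordered from $j$, raising it to $S_j=s_j+1$.

For a formal definition, let $\tau(y)$ be the first time that $W$ reaches $y$, and put

$$
T_{l,j}=\tau(x+l-1-s_j),\qquad l=1,2,\dots
$$

At time $T_{l,j}$, for $j\le m$, order one lot from supplier $j$ if fewer than $l$ of the lots ordered so far arrive by $T_{l,j}+L_j$. We call $l$ the *label* of this decision. Simultaneous decisions are taken in a fixed order. This defines $\varphi_q$. Induction on $l$ shows that

$$
\text{after decision }(l,j),\text{ at least }l\text{ lots arrive by time }T_{l,j}+L_j. \tag{8}
$$

We use the following standard facts about $W$; see [6]. The process $\tau$ has stationary independent increments, with

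$$
\mathbb E\tau(y)=y,\qquad \mathbb E\,e^{-(u+u^2/2)\tau(y)}=e^{-uy}\quad(u\ge0).
$$

The running maximum $W^*$ satisfies $\mathbb E[W^*(t)-W(t)]\le1/2$.

For $j\ge2$, define the event

$$
A_{l,j}=\{T_{l,j}+L_j<T_{l,i}+L_i\ \text{ for all }i<j\}.
$$

By (8), decision $(l,j)$ results in an order only on $A_{l,j}$. This event is independent of the history up to $T_{l,1}$.

**Lemma 4.** *$\mathbb P(A_{l,j})\le e^{-\tilde\lambda_j}$ for every $j\ge2$, including $j=m+1$ when that index is present.*

*Proof.* For $i<j$, put $\ell_i=L_i-L_{i+1}$, and let $v_i$ be the value of $v$ on $(L_{i+1},L_i)$. The variables $\Delta_i=T_{l,i+1}-T_{l,i}$ are independent, and $\Delta_i$ has the law of $\tau((1+v_i)\ell_i)$.

On $A_{l,j}$, every tail sum $\sum_{i=i_0}^{j-1}(\ell_i-\Delta_i)$ is positive. By convexity of $\tilde f$, the positive numbers $\theta_i=v_i+v_i^2/2$ increase with $i$. Summation by parts therefore gives $\sum_{i<j}\theta_i(\ell_i-\Delta_i)\ge0$ on $A_{l,j}$. By Markov's inequality,

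$$
\mathbb P(A_{l,j})\le\prod_{i<j}e^{\theta_i\ell_i-v_i(1+v_i)\ell_i}=\exp\Big(-\frac12\sum_{i<j}v_i^2\ell_i\Big)=e^{-\tilde\lambda_j}.\qquad∎
$$

An expedited lot overtakes a lot already in transit, so expediting creates surplus stock. Let $\nu(t)=\#\{l:T_{l,1}\le t\}$, and let $U(t)$ be the number of lots ordered by time $t$ minus $\nu(t)$. By (8), $U\ge0$.

**Lemma 5.** *$\limsup_{t\to\infty}t^{-1}\,\mathbb E\int_0^tU(u)\,du\le2$.*

*Proof.* Let $N_l=\sum_{j=2}^m1_{A_{l,j}}$. By Lemma 4,

$$
\mathbb EN_l\le\mathbb EN_l^2\le\sum_{j=2}^m(2j-3)\,\mathbb P(A_{l,j})\le e^{-a}\sum_{i\ge1}(2i-1)e^{-i}\le\frac1{d^2}. \tag{9}
$$

The variable $N_l$ depends only on the increments of $\tau$ over $[x+l-1-s_1,\,x+l-1]$. By (7), the variables $N_l,N_{l+d},N_{l+2d},\dots$ are independent and identically distributed.

Fix a level $y\ge x-s_1$, and let $l^*=\nu(\tau(y))$, which is deterministic. Let $l_0$ be the label of the last lot ordered from supplier 1 by time $\tau(y)$. Such a lot exists, because decision $(1,1)$ always orders.

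Supplier 1 is the slowest of the $m$ suppliers. So just after that order, exactly $l_0$ lots have been ordered in total. Every later lot up to time $\tau(y)$ comes from a supplier $j\ge2$. Its label is at most $l^*$ and at least $l_0-s_1\ge l_0-d+1$. Writing $l_1=\max\{1,l_0-d+1\}$, we obtain

$$
U(\tau(y))\le\sum_{l=l_1}^{l^*}N_l-(l^*-l_0)\le1+\sum_{l=l_1}^{l^*}\Big(N_l-\frac1d\Big),
$$

because the sum has at most $l^*-l_0+d$ terms.

Split the last sum into residue classes modulo $d$, and read each class backward from $l^*$. Each part is at most the maximum of a random walk started at 0. By (9), its steps have mean at most $-1/(2d)$ and variance at most $1/d^2$. Kingman's bound [9] states that the expected maximum of a random walk with negative drift is at most the step variance divided by twice the absolute drift. Each of the $d$ maxima thus has mean at most $1/d$, and

$$
\mathbb E\,U(\tau(y))\le2 .
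$$

It remains to pass to time averages. Let $y_1<y_2<\cdots$ be the distinct decision levels $x+l-1-s_j$. Their gaps are at most 1, and $U$ changes only at the times $\tau(y_i)$. By the strong Markov property,

$$
\mathbb E\int_0^tU(u)\,du\le\sum_i(y_{i+1}-y_i)\,\mathbb E\big[U(\tau(y_i));\ \tau(y_i)\le t\big].
$$

For $\delta>0$, the terms with $y_i\le(1+\delta)t$ sum to at most $2(1+\delta)t+2$. The remaining terms sum to $o(1)$, because $U(\tau(y))\le m(y+1)$ and $\mathbb P(\tau(y)\le t)\le e^{-(y-t)^2/(2t)}$ for $y>t$. Letting $\delta\downarrow0$ completes the proof. ∎

*Proof of Theorem 4.* We bound the three components of the average cost. Note that $\mathbb E\nu(t)\le\mathbb EW^*(t)+1\le t+3/2$, so labels occur at a long-run rate of at most 1.

*Ordering cost.* The standing order has cost rate $(\mu-1)c_b(1)\le1$. By Lemma 4, the expected cost of the lots with label $l$, given the history up to $T_{l,1}$, is at most

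$$
1+\sum_{j=2}^me^{\lambda_j-\tilde\lambda_j}\le1+e^{-a}\sum_{i\ge1}e^{-\varepsilon i}\le1+\frac{w}{2d^2}\le1.02 .
$$

The average ordering cost is therefore at most $2.02$.

*Backlog cost.* For $t\ge L_b$, the backlog $Z(t)^-$ is at most the number of labels $l$ such that $\tau(x+l-1)\le t$ and fewer than $l$ lots have arrived by $t$. If $L_m=0$, then $s_m=0$, and (8) shows that there is no such label.

If $L_m>0$, then $\tau(x+l-1)=T_{l,m+1}$. By (8), label $l$ is counted only on $A_{l,m+1}$, and then for a time of at most $L_1\le1$. By Lemma 4, the average backlog cost is at most $\beta e^{-\Lambda-1}=1/e$.

*Holding cost.* If $\nu(t)\ge1$, then $x+\nu(t)-1-s_1\le W^*(t)$. Hence, for $t\ge L_b$,

$$
Z(t)^+\le s_1+2+\big(W^*(t)-W(t)\big)+U(t)+x\,1_{\{\nu(t)=0\}} .
$$

By Lemma 5 and (7), the average holding cost is at most $s_1+\frac92\le H+\frac92w+\frac{11}2$.

The three components sum to at most $H+\frac92w+8\le H+13w$. ∎

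Taking $q=Q$ completes the proof of Theorem 1.

*Proof of Corollary 1.* We return to the original units. As $\beta$ grows, $Q$ stays between $\sigma^2/\mu$ and the cycle stock of a single supplier with $a_i=0$. Hence $\lambda_i(Q)=a_i\log\beta+O(1)$, so $f_Q-\bar f\log\beta$ is uniformly bounded. Both functions vanish outside a fixed interval. Applying Lemma 1 in both directions gives $H=\sigma\Gamma(\bar f)\sqrt{\log\beta}+O(1)$, and the result follows from Theorem 1. ∎

## 5. Number of suppliers

We now prove Theorem 2 by applying Theorems 1 and 4 to subsets of the suppliers. Throughout this section $h=\sigma=1$.

### 5.1. One supplier

Let $\mu\ge1$. Take one supplier with zero ordering cost and lead time $\mu^2$, and a second with cost $c(z)=z$ and zero lead time. Together they give $Q=1$ and $H=0$, so $V\le13$.

The first supplier alone has cycle stock at least $\mu$, by (Q3). So does the second alone, by (Q2). Thus $V(I)\ge\mu/11$ whenever $|I|=1$. Letting $\mu\to\infty$ proves Theorem 2(i).

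### 5.2. Selecting $k$ suppliers

Consider any system, in units with $Q=1$, and let $k\ge2$. Choose $\kappa\ge0$ and $M\ge1$ with $\kappa M^{k-1}\ge\Lambda$.

Let $b$ be a supplier that satisfies (Q2) at lot size 1. For $j=1,\dots,k-1$, let $i_j$ be a fastest supplier among those with $\lambda_i\le\kappa M^{j-1}$. By (Q3), these suppliers exist and $L_{i_1}\le1$. Put

$$
I=\{b,i_1,\dots,i_{k-1}\},\qquad q=e^{\kappa/2}.
$$

Since $c_i(q)\le qc_i(1)$, we have $\lambda_i(q)\le(\lambda_i-\kappa)^+$. Hence the set $I$ satisfies (Q1)–(Q3) at $q$. Let $g$ be its frontier at lot size $q$. By Theorem 4,

$$
V(I)\le\Gamma(g)+13\sqrt{q\,(q+\Gamma(g))}. \tag{10}
$$

We claim that every supplier $i$ of the full system satisfies

$$
g(L_i)=0\ \text{ if }\lambda_i\le\kappa,\qquad g(L_i)\le M\lambda_i\ \text{ if }\lambda_i>\kappa. \tag{11}
$$

There are three cases.

- If $\lambda_i\le\kappa$, then $g(L_i)\le g(L_{i_1})=0$.
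- If $\kappa M^{j-2}<\lambda_i\le\kappa M^{j-1}$ with $2\le j\le k-1$, then $g(L_i)\le g(L_{i_j})\le\kappa M^{j-1}\le M\lambda_i$.
- If $\lambda_i>\kappa M^{k-2}$, then $g(L_i)\le g(0)\le\Lambda\le M\lambda_i$.

**A bound for all $k$ and $\beta$.** Take $M=M_k$ and $\kappa=\log M_k$, so that $q=\sqrt{M_k}$. By (11) and $g(0)\le\Lambda$, we have $g\le M_kf_1$. Lemma 1, (10) and the definition of $C_0$ give

$$
V(I)\le\sqrt{M_k}\,\big(H+13\sqrt{1+H}\big)\le C_0\sqrt{M_k}\,V .
$$

This is the first assertion of Theorem 2(ii).

Now let $r\ge\max\{C_0^2,e\}$ and $\beta>e$. If $k-1\ge\log\Lambda/\log r$, then $r^{k-1}\log r\ge\Lambda$, so $M_k\le r$. Thus $\rho_k(\beta)\le C_0\sqrt r\le r$, which gives the upper bound in Theorem 2(iii).

**The asymptotic constant.** Fix $k$ and $\delta\in(0,1)$. Take

$$
\kappa=(1-\delta)\log M_k,\qquad M=\frac{M_k}{1-\delta}.
$$

Then $\kappa\le\Lambda\le\kappa M^{k-1}$. As $\beta\to\infty$, we have $\kappa\to\infty$ and $q=o(\sqrt{M_k})$.

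Every $\lambda\ge\kappa$ satisfies $\lambda\le(\lambda-\delta\kappa)/(1-\delta)$. So (11) gives $g\le M_k(1-\delta)^{-2}f^{\delta\kappa}$, and Lemma 1 gives

$$
\Gamma(g)\le\frac{\sqrt{M_k}}{1-\delta}\,H^{\delta\kappa}.
$$

We also have $V\ge(1-o(1))H^{\delta\kappa}$, uniformly over all systems. When $H\le\kappa$, this follows from (6) with $\delta\kappa$ in place of $\kappa$ and with $\varepsilon=\kappa^{-1/2}$. When $H>\kappa$, it follows from $V\ge H-4\sqrt{1+H}$ and (5).

Divide (10) by $\sqrt{M_k}\,V$ and use $V\ge1/11$. This yields

$$
\limsup_{\beta\to\infty}\frac{\rho_k(\beta)}{\sqrt{M_k}}\le\frac1{1-\delta}.
$$

Letting $\delta\downarrow0$ proves the asymptotic upper bound in Theorem 2(ii).

### 5.3. Systems in which every supplier matters

Choose an integer $m\ge2$ and numbers $M\ge4$ and $\kappa\ge1$ with $\kappa M^{m-1}\le\Lambda$. Let $\mu=e^{\kappa/2}$, and take $m+1$ suppliers numbered $0,\dots,m$. Supplier 0 has zero ordering cost and lead time $e^\kappa$. For $j\ge1$, supplier $j$ has cost $c_j(z)=e^{\lambda_j}z$ and lead time $L_j$, where

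$$
\lambda_1=0,\qquad \lambda_j=\kappa M^{j-2}\ \ (2\le j\le m),\qquad L_j=M^{1-j}\ \ (1\le j<m),\qquad L_m=0 .
$$

Every set that contains suppliers 0 and 1 has cycle stock 1, and its logarithmic prices are the $\lambda_j$.

The differences $\lambda_{j+1}-\lambda_j$ increase with $j$, while the differences $L_j-L_{j+1}$ decrease. So the points $(L_j,\lambda_j)$, $1\le j\le m$, form a convex chain, which is the sloping part of the frontier of the full system. Since $L_j\lambda_{j+1}=\kappa$ for $j<m$,

$$
H\le(m-1)\sqrt{2\kappa}. \tag{12}
$$

Now let $I$ omit at least $d\ge1$ suppliers. If $I$ omits supplier 0, its cycle stock is at least $e^{\kappa/2}$ by (Q2). If $I$ omits supplier 1, the same bound follows from (Q3). In either case $V(I)\ge e^{\kappa/2}/11$.

Otherwise, the frontier of $I$ joins the retained points of the chain. If supplier $m$ is omitted, the frontier ends at $(0,\Lambda)$, to which we give the index $m+1$. An edge from index $j$ to index $j'>j$ has width at least $(1-1/M)M^{1-j}$ and height at least $(1-1/M)\kappa M^{j'-2}$. It skips $u=j'-j-1$ suppliers, and its contribution to the safety stock is at least

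$$
(1-1/M)\sqrt{2\kappa}\,M^{u/2}\ge(1-1/M)\,u\sqrt{2\kappa M},
$$

where we used $M\ge4$. Summing over the edges, the safety stock of $I$ is at least $(1-1/M)\,d\sqrt{2\kappa M}$.

Apply Theorem 1 to $I$ and to the full system, and use (12). As $\kappa\to\infty$, uniformly in the other parameters,

$$
\frac{V(I)}V\ge\frac{1-o(1)}{m-1}\,\min\Big\{\Big(1-\frac1M\Big)d\sqrt M,\ \frac{e^{\kappa/2}}{11\sqrt{2\kappa}}\Big\}. \tag{13}
$$

For Theorem 2(ii), fix $k\ge2$ and $\delta>0$. Take

$$
m=k,\qquad\kappa=(1+\delta)\log M_k,\qquad M=\frac{M_k}{1+\delta}.
$$

These values are allowed for large $\beta$. Any set of at most $k$ suppliers omits at least one, so we may take $d=1$. The second term of the minimum in (13) grows faster than $\sqrt{M_k}$. Hence

$$
\liminf_{\beta\to\infty}\frac{\rho_k(\beta)}{\sqrt{M_k}}\ge\frac1{(k-1)\sqrt{1+\delta}},
$$

and we let $\delta\downarrow0$.

For Theorem 2(iii), take

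$$
M=9r^2,\qquad\kappa=\sqrt\Lambda,\qquad m=\Big\lfloor\frac{\log\Lambda}{2\log M}\Big\rfloor .
$$

A set of at most $m/2$ suppliers omits at least $m/2$. By (13), its cost ratio is at least $(1-o(1))\,4r/3$, which exceeds $r$ for large $\beta$. Thus $k_r(\beta)>m/2$, and $m/2\sim\log\log\beta/(8\log(3r))$. This completes the proof of Theorem 2. ∎

**Remark 2.** The examples in Sections 5.1 and 5.3 use only linear ordering costs, whereas the upper bounds hold for all concave costs. Setup costs and quantity discounts therefore do not change the worst-case orders of growth in Theorem 2.
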